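# Exact Pricing of Chains in Barter Exchanges with Random Compatibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price solvers for kidney exchange must search for a chain of positive price, a problem that is NP-complete. We determine how much of this hardness survives when tissue compatibility is random. In our model, participants have a constant number of types, such as blood groups, and patient $v$ accepts each type-compatible donor independently with probability $p_v$. An adversary then sees the graph, adds type-compatible edges, deletes vertices, and picks the dual values and length caps. Let $h$ be the least positive integer such that at most $h$ patients have $p_v<1/h$.

When each weight is a donor score plus a patient score plus a term depending on the two types, we price chains exactly in expected time $2^{h\operatorname{polylog} n}$. Conversely, with a single type of pair and any probabilities $p_v$, the problem contains directed Hamiltonian path on $\lfloor h/5\rfloor$ vertices. If all but $O(\log n)$ patients have $p_v$ above a positive constant, we solve both pricing and the entire weighted clearing problem in expected polynomial time. Our algorithms are deterministic, and only their running times depend on the random model.

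## 1. Introduction

A kidney exchange lets patients with incompatible donors trade those donors. Its *compatibility graph* $G=(V,E)$ has $n$ vertices, divided into patient-donor pairs $P$ and altruists $A$. An edge $(u,v)$ means that the donor of $u$ can give to the patient of $v$. The *clearing problem* asks for the most valuable collection of disjoint cycles of length at most $L$ and altruist-initiated chains of length at most $K$. It is NP-hard [1].

Branch and price attacks this problem by generating cycles and chains whose weight exceeds the dual values of their vertices. Such cycles can be found in polynomial time [2, 3], and the same was once claimed for chains. Plaut *et al.* [4] refuted that claim and proved chain pricing NP-complete. Position-indexed models [5] avoid chain pricing, at the cost of a weaker relaxation.

The known exact methods take time exponential in $n$ [6], in the number of transplants [7], or, for pricing, in $K$ [8]. Clearing is polynomial if there are constantly many classes of vertices with identical neighborhoods [9, 10], but random tissue incompatibilities destroy that property. Analyses of random pools describe efficient outcomes in dense graphs [11, 12] and explain why highly sensitized patients call for long chains [13]. Blum and Gölz [14] obtain approximation guarantees for one chain in a semi-random graph. Hamiltonian paths in dense random graphs can be found in expected polynomial time [15].

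These results do not give a fast pricing algorithm. Dual values depend on the graph, and they can direct the search to its least typical part. We need a guarantee that holds for all dual values at once.

This paper gives such guarantees for a constant number of types, under the restrictions on weights stated below. The exponent of chain pricing is at most the *sensitization index* $h$ defined in the abstract, times logarithmic factors (Theorem 1). Hamiltonian path instances on $\Omega(h)$ vertices do occur (Theorem 2). For example, probabilities spread evenly over $(0,1]$ give $h=\Theta(\sqrt n)$. In dense pools we remove the logarithmic factors and solve the clearing problem too (Theorem 3). To our knowledge, no subexponential exact pricing algorithm for arbitrary $K$ was known in either setting.

Our approach is to solve a relaxation in which most vertices are interchangeable, and then to realize its optimum in $G$ without loss. The relaxation is solved by color-coding [8]. The realization for Theorem 1 uses the absorbing method [16], with absorbers and connecting arguments adapted from Ferber *et al.* [17] and Montgomery [18]. The realization for Theorem 3 follows the scheme of the blow-up lemma [19].

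## 2. The pricing problem with random compatibilities

Each vertex has one of $\theta$ *types*, and altruists and pairs have different types. Blood groups give $\theta=20$. Certain ordered pairs of types are *allowed*, and none of them ends in an altruist type. Every edge joins distinct vertices whose types form an allowed pair. Each allowed pair $(i,j)$ has a *ceiling* $c_{ij}$, which bounds the weights of its edges from above. An edge is *full* if its weight equals its ceiling. Types and ceilings are part of the input.

A *plan* is a set of disjoint cycles and chains that obey the caps, each with at least one edge. Its *value* is the sum of its edge weights and vertex values. A vertex $v$ is worth $\pi_v$ if it has a successor in the plan, $\pi'_v$ if it ends a chain, and $0$ if it is unused. The numbers $\pi_v,\pi'_v$ are arbitrary, so donor scores and patient scores can be included in them.

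The clearing problem asks for a plan of maximum value. For *chain pricing*, subtract the dual value $\delta_v$ from both $\pi_v$ and $\pi'_v$, and maximize over plans consisting of one chain.

In the *random model*, the types, the allowed pairs and the probabilities $p_v$ are fixed first. Each ordered pair $(u,v)$ of distinct vertices with allowed types becomes a full edge independently with probability $p_v$. An adversary may then add edges between allowed types and delete vertices. The adversary also chooses the ceilings, the weights of the added edges, the vertex values and the caps.

*Expected time* means the expectation, over the random edges, of the worst running time over all choices of the adversary. We omit a factor polynomial in the bit length of the numbers. The *sensitization index* is
$$h=\min\{x\in\mathbb Z_{\ge1} : |\{v\in P: p_v<1/x\}|\le x\}.$$

Our algorithms try a parameter $t=2,3,\dots$ until they succeed. If an integer random variable $T\ge0$ satisfies $\Pr[T>t]\le e^{-t^2/a}$ for all $t\ge t_0$, and $a,c\ge1$, then
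$$\mathbb E[2^{cT}]\le 2^{O(c(t_0+ac))}. \tag{1}$$
This holds because $2^{c(t+1)}\Pr[T>t]\le e^{-ct}$ once $t\ge\max(t_0,3ac)$.

We also use the following form of Hall's theorem.

**Fact 1.** *Suppose a bipartite graph has sides of equal size, every set $S$ of at most $x$ vertices on either side has at least $|S|$ neighbors, and any two $x$-sets on opposite sides are joined by an edge. Then it has a perfect matching.*

Indeed, if $S$ violates Hall's condition, then so does the set of its non-neighbors on the other side. Both sets have more than $x$ vertices, and no edge joins them.

## 3. A relaxation that names few vertices

This section applies to both clearing and chain pricing, and uses no randomness.

The *state* of a vertex in a plan is its type together with its role: having a successor, ending a chain, or being unused. The $q=2\theta$ states of used vertices are called *classes*. The *profile* of a plan records the number $n_i$ of vertices in each class $i$. There are $n^{O(\theta)}$ profiles, and we treat each separately.

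Fix a profile. Ignoring all edges, assign $n_i$ vertices of the correct type to each class $i$ so as to maximize the total vertex value. This is an assignment problem, and we discard the profile if it is infeasible. Call its solution the *base assignment*, and let $W_i$ be the set assigned to class $i$.

Given integers $t,B\ge2$, one of the $q+1$ numbers $m\in\{t,Bt,\dots,B^qt\}$ has no $n_i$ in $[m,Bm)$. Fix such an $m$. Class $i$ is *small* if $n_i<m$ and *large* if $n_i\ge Bm$.

For each large class $i$ we will choose two sets of exceptional vertices, $Z_i^-$ and $Z_i^+$. Let $Z$ be the union of all these sets, and put
$$s=3(3|Z|+qm).$$
A vertex *may precede* class $i$ if its type is allowed before that of $i$ and it is not in $Z_i^-$. Define *may follow* in the same way, using $Z_i^+$.

A *draft* is a plan with the given profile in the complete digraph on $V$, each of whose vertices is marked *pinned* or *free*. We call its edges *links*. It must satisfy four conditions.

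1. Free vertices belong to large classes and lie outside $Z$.
2. The predecessor of a free vertex of class $i$ may precede $i$, and its successor may follow $i$, whenever they exist.
3. A link between two pinned vertices is an edge of $G$.
4. At most $s$ vertices of $V$ are *listed*, meaning that they are pinned, lie in $Z$, or differ in state from the base assignment.

A draft is valued like a plan, except that each link with a free end counts at its ceiling.

**Lemma 1.** *Every plan with the given profile yields a draft of at least the same value. A best draft can be found in time $2^{O(s)}n^{O(\theta)}$, even if a given set of vertices must remain unlisted.*

*Proof.* Take a plan. Pin its vertices that lie in small classes or in $Z$. Also pin each class-$i$ successor of a vertex of $Z_i^-$, and each class-$i$ predecessor of a vertex of $Z_i^+$. Conditions 1–3 now hold, and the value has not decreased. At most $s/3$ vertices are pinned or lie in $Z$.

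For each vertex whose state differs from its base state, draw an arc from the base state to the current one. Both assignments have the same profile, so these arcs decompose into simple cycles. Each cycle has at most three arcs, because a type has three states.

Consider a cycle that involves no pinned vertex and no vertex of $Z$. Return its vertices to their base states, each taking over the place vacated in that state. Conditions 1–3 are preserved. The value does not decrease, since otherwise the opposite move would improve the base assignment. After all such cycles are undone, at most $s$ vertices are listed.

For the algorithm, assume $s\le n$ by lowering $s$ if needed. In time $2^{O(s)}n^{O(1)}$ one can construct a family of $s$-colorings of $V$ such that every set of at most $s$ vertices gets distinct colors in some member [8].

Fix a coloring. Describe a draft by writing out its cycles and chains, giving pinned vertices by name and free vertices by class only. Then name the other listed vertices, with their states. We require the following:

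- Named vertices have distinct colors and include all of $Z$.
- Class $i$ has $n_i$ entries in the cycles and chains.
- Each state is the new state of as many named vertices as it is the base state of.
- Conditions 1–3 and the caps hold.

Unnamed vertices keep their base states, so these counts leave exactly the right number of vertices for the free entries. The value is the base value, plus the changes in value of the named vertices, plus the link weights.

A dynamic program finds the best description. It remembers the colors used, $O(\theta)$ counters, and the first entry, last entry and length of the current cycle or chain. It can also refuse to name any given vertices. ∎

Both of our algorithms work as follows. For each profile, they compute a best draft and try to *realize* it, that is, to find a plan of the same value. If this succeeds for every profile that has a draft, the best plan found is optimal by Lemma 1. If $Z$ exceeds its prescribed size, or any step fails, they restart with $t+1$.

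## 4. Main result

**Theorem 1.** *Fix $\theta$, and suppose every edge is full. There is a deterministic algorithm that solves chain pricing exactly on every input, and whose expected time in the random model is $2^{h(\log n)^{O(\theta)}}$.*

The hypothesis covers unit weights. Through the vertex values, it also covers any weight that is the sum of a donor score, a patient score and a term depending on the two types.

Call $G$ *$t$-joined* if for each allowed pair $(i,j)$ there is an edge from any $t$ vertices of type $i$ to any $t$ other vertices of type $j$. At least $t-h$ of the latter have $p_v\ge1/h$. For $t\ge 8h\ln n$, the random graph therefore fails to be $t$-joined with probability at most
$$n^{2t}e^{-t(t-h)/h}\le e^{-t^2/(4h)}.$$
The adversary cannot destroy the property. By (1), it suffices to spend time $2^{t(\log n)^{O(\theta)}}$ on parameter $t$, and to succeed whenever $G$ is $t$-joined. Such a graph is also $m$-joined.

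We try every choice of the chain's last vertex, and give that vertex a type of its own, which we count in $\theta$. Classes can then be identified with types, and $W_i$ consists of the $n_i$ most valuable vertices of type $i$. Both ends of the chain are in small classes, so they are pinned.

Let $\ell$ be the least odd integer with $\ell\ge20\log_2n$, and let $D=128\theta^2\ell$. Set
$$d_1=2D,\quad d_2=C_1\ell^3,\quad d_3=C_2\ell^4,\quad M=C_3\ell^5m,$$
$$d_0=C_4\ell^6,\quad \Delta=C_5\ell^7,\quad B=C_6\ell^7.$$
Each $C_j$ is an integer that is sufficiently large in terms of $\theta$ and the preceding constants. Implicit constants in this section may depend on $\theta$.

**The exceptional vertices.** For each large type $i$, let $Q_i^0$ be the $10\theta^2\Delta m$ most valuable vertices of $W_i$. Start with $Q_i=Q_i^0$ and $Z_i^\pm=\emptyset$, and write $Q=\bigcup_iQ_i$.

Suppose some set $S$ of at most $m$ vertices of one type, all of which may precede $i$, has fewer than $\Delta|S|$ out-neighbors in $Q_i$. Then add $S$ to $Z_i^-$, and delete $S$ and those out-neighbors from $Q$. Apply the symmetric rule to $Z_i^+$, and repeat until neither rule applies. Throughout the process,
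$$Q\cap Z=\emptyset,\quad\text{and no edge goes from } Z_i^- \text{ to } Q_i \text{ or from } Q_i \text{ to } Z_i^+. \tag{2}$$

Consider the first moment, if any, at which some $Z_i^\pm$ holds at least $m$ vertices of one type. At most $4\theta^2(\Delta+1)m$ vertices have been deleted by then, so $|Q_i|\ge m$. By (2), this cannot happen in an $m$-joined graph. We therefore prescribe $|Z|\le2\theta^2m$, which gives $s=O(m)$.

We search only among drafts that leave $Q$ unlisted, so that all of $Q$ is used and free. Such drafts still bound every plan from above. By (2), the proof of Lemma 1 pins no vertex of $Q$. If the resulting draft omits a vertex of $Q_i$, substitute it for a free vertex of type $i$ outside $Q_i^0$. One exists because $n_i-s>|Q_i^0|$. The substitution neither lowers the value nor increases the number of listed vertices.

It remains to realize such a draft when $G$ is $m$-joined.

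**Hubs and routers.** A set $U$ of free vertices of type $i$ is a *$d$-hub* if the following holds for every set $S$ of at most $m$ vertices of one type that is disjoint from $U$. If all of $S$ may precede $i$, then $S$ has at least $d|S|$ out-neighbors in $U$. If all of $S$ may follow $i$, then $S$ has at least $d|S|$ in-neighbors in $U$. Adding free vertices of type $i$ to a hub preserves this property.

Take any list of numbers $d\ge D$ with sum at most $\Delta/2$. Then $Q_i$ contains disjoint hubs with these parameters, each $d$-hub having at most $40\theta^2dm$ vertices. To see this, assign each vertex of $Q_i$ independently to at most one part, choosing a part with parameter $d$ with probability $2d/\Delta$. By Chernoff's bound, a given $S$ has too few neighbors in a part with probability at most $e^{-d|S|/4}$. A part is too large with probability at most $e^{-dm}$. Since $d\ge D$, these probabilities sum to less than $1$.

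A *$d$-router* is a system of disjoint $d$-hubs, one for each large type and each index in $\{1,\dots,2\ell\}$.

A *request* asks for a path between two given ends, which may coincide. It prescribes between $\ell$ and $2\ell$ interior places, a large type for each place, and a direction for each link. All links must be allowed, and each end must be permitted to precede or follow its neighboring place, as the direction requires.

**Lemma 2.** *Consider a $d$-router in an $m$-joined graph, where $d\ge D$. Take at most $dm/D$ requests whose ends lie outside the router, with each vertex occurring as an end at most twice. Then all of them can be met by paths whose interiors are disjoint and lie in the router.*

*Proof.* We fill the $j$th interior place of a request from a hub of index $j$. No interior vertex can then repeat within one path.

We use Haxell's theorem [20]. It concerns families $\mathcal F_1,\mathcal F_2,\dots$ of nonempty sets of size at most $r$. If, for each nonempty index set $I$, no set of at most $(2r-1)(|I|-1)$ points meets every member of $\bigcup_{i\in I}\mathcal F_i$, then the families have pairwise disjoint representatives. It thus suffices to take a nonempty set $I$ of requests and a set $F$ of at most $4\ell|I|$ vertices, and to meet one request of $I$ with an interior avoiding $F$.

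Put $u=\min(|I|,m)$. The hypotheses give $|I|\le du/D$, so $|F|\le du/(32\theta^2)$. Let $S$ be a set of at least $u/(16\theta^2)$ vertices of one type, disjoint from a hub and permitted next to it in a given direction. The number of its neighbors in that hub, in that direction and outside $F$, is at least
$$\tfrac d2\min(|S|,m)\ \ge\ \max\{u,\ \min(2|S|,m)\}. \tag{3}$$

For a request, let $R_0$ consist of its first end. Let $R_j$ be the set of vertices that can occupy place $j$ of a partial path from that end whose interior avoids $F$. We claim that more than half of the requests in $I$ have $|R_j|\ge m$ for all $j\ge \ell/3$.

Otherwise, the failing requests have at least $|I|/4$ distinct first ends. So some of them form a group whose sets $R_0$ have one type and a union of size at least $u/(4\theta)$.

Suppose a group has these two properties at step $j$. Split it by the next type and direction, and halve each part as evenly as possible. One of the at most $4\theta$ pieces has a union of size at least $u/(16\theta^2)$. By (3), that piece has both properties at step $j+1$. After $\lceil\log_2n\rceil$ steps, a single request remains. By (3), its set $R_j$ then doubles at each step until it has size at least $m$, and it stays that large. Since $2\lceil\log_2n\rceil\le\ell/3$, this request does not fail. The claim follows.

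The same holds from the second end, so some request has the property from both ends. At two consecutive middle places, we obtain $m$ vertices reachable from the first end and $m$ reachable from the second. Joinedness supplies the missing edge. ∎

*Proof of Theorem 1.* We realize the draft in three steps. The first step only rearranges types, so we regard the free places as empty and labeled by type.

*Step 1: shortening the draft.* A *loop* is a cyclic sequence of distinct large types in which each consecutive pair is allowed. There are $O(1)$ different loops. A loop containing type $i$ can be rotated to begin with $i$ and inserted just before any free place of type $i$. This adds the loop's types and link types to the chain, and leaves the types next to pinned vertices unchanged.

Mark one free place of each large type. Within each maximal stretch of unmarked free places, cut out loops, reversing the operation above, until no type repeats. Only $O(m)$ places remain, and every large type still occurs at a free place. For each large type $i$, some loop $\gamma_i$ containing $i$ was cut out $\Omega(Bm)$ times.

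Call a loop *frequent* if it was cut out at least $M$ times. We make three kinds of reinsertion.

- Reinsert all copies of the loops that are not frequent.
- Into each maximal run of free places, with first type $i$, reinsert $\ell$ copies of $\gamma_i$. This uses $O(\ell m)$ copies in total.
- Reinsert one copy of each frequent loop.

The resulting *skeleton* has $O(M)$ places, and each of its free runs has at least $\ell$ places. Each frequent loop $\gamma$ has $\mu_\gamma\ge M-1$ copies left over. Because of the last reinsertion, we can give each frequent loop $\gamma=(i_1,\dots,i_e)$ its own skeleton link, going from a free place of type $i_e$ to a free place of type $i_1$.

*Step 2: filling the skeleton.* Inside $Q$, choose a $d_0$-router. Also choose a $d_a$-hub for each frequent loop $\gamma$, each $a\in\{1,2,3\}$, each $j\le2\ell$, and each type in $\gamma$. The choice of $\Delta$ lets us take all these hubs disjoint and within the size bound above.

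Put free vertices from outside $Q$ into some places of the skeleton, so that each remaining empty stretch has between $\ell$ and $2\ell$ places. There are enough such vertices by the choice of $B$. The stretches form $O(M)$ requests, which Lemma 2 meets in the $d_0$-router. The skeleton is now a chain in $G$.

Exactly $\sum_{\gamma\ni i}\mu_\gamma$ free vertices of type $i$ remain unplaced. Distribute those not yet in a hub of a frequent loop among these hubs, so that:

- loop $\gamma$ holds $\mu_\gamma$ vertices of each of its types;
- the hubs of each group $(\gamma,a,j)$ have equal size;
- the hubs with $a=1$ have size $40\theta^2d_1m$.

This is possible because $M-1\ge80\theta^2\ell m(d_1+d_2+d_3)$. Any surplus goes to one group with $a=3$.

*Step 3: inserting the remaining vertices.* Fix a frequent loop $\gamma=(i_1,\dots,i_e)$, and let $(b,b')$ be the edge on its skeleton link. In each group, Fact 1 gives a perfect matching from the hub of type $i_1$ to that of type $i_2$, and so on up to $i_e$. These matchings partition the vertices held by $\gamma$ into paths with types $i_1,\dots,i_e$. Call these paths *units*.

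Form a digraph $H$ whose vertices are the units, together with one extra vertex whose "last vertex" is $b$ and whose "first vertex" is $b'$. Put an edge from $U$ to $U'$ if $G$ has an edge from the last vertex of $U$ to the first vertex of $U'$. Regard $H$ as having one type and no exceptional vertices. It is $m$-joined, and the units of group $(\gamma,a,j)$ form a $d_a$-hub. So $H$ has three disjoint routers. Let $R$ be the vertex set of the first, and note that $|R|=O(\ell^2m)$.

We show that $H$ has a Hamiltonian cycle. Applying Lemma 2 to the second router, find for each $v\in R$ a configuration
$$v\to y_1\leftarrow x_1\to y_2\leftarrow x_2\to\cdots\to y_\ell\leftarrow x_\ell\to v,$$
with all configurations disjoint. In the third router, find directed paths $y_j\leadsto x_{j+1}$ for all $j<\ell$ in each configuration. At the same time, join $y_\ell$ in each configuration, except the last, to $x_1$ in the next. These two applications involve $|R|$ and fewer than $\ell|R|$ requests, as $d_2$ and $d_3$ permit.

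Each configuration can be traversed from $x_1$ to $y_\ell$ in two ways. The first is
$$x_1\to y_1\leadsto x_2\to y_2\leadsto\cdots\leadsto x_\ell\to y_\ell .$$
Because $\ell$ is odd, there is also the traversal
$$x_1\to y_2\leadsto x_3\to y_4\leadsto\cdots\leadsto x_\ell\to v\to y_1\leadsto x_2\to y_3\leadsto\cdots\leadsto x_{\ell-1}\to y_\ell .$$
The second uses the same vertices as the first, and $v$ in addition. Taking the first traversal everywhere gives a path that can absorb any subset of $R$ without changing its ends.

Cover the vertices outside this path and $R$ by fewer than $2m$ disjoint paths. To do so, start from single vertices. While there are at least $2m$ paths, joinedness gives an edge from the end of one to the start of another, and we merge them. Including the absorbing path, we have at most $2m$ paths. Join them into one cycle by applying Lemma 2 to the first router, and absorb the unused vertices of $R$.

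This Hamiltonian cycle expands to a path in $G$ from $b$ to $b'$ through all the units. Substitute it for $(b,b')$, and do the same for every frequent loop.

The final chain has the same vertices and last vertex as the draft. It also has the same number of links between each pair of types. It therefore obeys the cap and has the draft's value.

Finally, consider the running time. The sets $S$, the hubs inside $Q$, and the paths in each use of Lemma 2 involve $O(Bm)$ vertices. Exhaustive search finds them in time $n^{O(Bm)}$. The draft comes from Lemma 1, and the other steps take polynomial time. Since $m\le B^qt$, the total is $2^{t(\log n)^{O(\theta)}}$. ∎

The index $h$ is the right parameter for every choice of the probabilities. To show this, we plant the reduction of Plaut *et al.* [4] among the most sensitized patients.

**Theorem 2.** *Take one altruist and one type of pair, with all edges into pairs allowed. Take any probabilities $p_v$ with index $h\ge5$, and any digraph $H$ on $g=\lfloor h/5\rfloor$ vertices. With probability at least $1/2$, the adversary can in polynomial time produce a unit-weight instance that has a positive-price chain if and only if $H$ has a Hamiltonian path.*

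*Proof.* By the minimality of $h$, some $h$ patients have $p_v<1/(h-1)$. The expected number of edges among them is less than $h$, so with probability at least $1/2$ there are at most $2h$. The minimum-degree greedy algorithm then finds $g$ of these vertices with no edges among them.

Delete the other pairs, and add a copy of $H$ on these vertices. Add all edges from the altruist. Set $K=g$, give the altruist dual value $g-1$, and set the other dual values to zero. A chain has positive price exactly when it has $g$ edges, that is, when it follows a Hamiltonian path of $H$. ∎

In particular, if all $p_v\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, then pricing in expected polynomial time would imply $\mathrm{NP}=\mathrm{ZPP}$. Some restriction on edge weights is necessary as well. With weights in $\{0,1\}$, the same reduction can be written into a complete graph.

## 5. Polynomial time in dense pools

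For dense pools we can strengthen Theorem 1 in three ways. The time becomes polynomial, the adversary's edges need not be full, and we can optimize over all plans.

**Theorem 3.** *Suppose that all but $k$ patients have $p_v\ge p$, where $p>0$ is given. There is a deterministic algorithm that solves chain pricing and clearing exactly on every input, for all $K$ and $L$. Its expected time in the random model is $(2^kn)^{\lambda}$, where $\lambda=(2\theta/p)^{O(\theta)}$.*

A *slot* for type $i$ is a pair $(a,b)$ of vertices such that the type of $a$ is allowed before $i$ and the type of $b$ is allowed after $i$. We permit $a=b$, and one of the two entries may be absent. A vertex $v$ of type $i$ *fills* the slot if $(a,v)$ and $(v,b)$ are full edges, ignoring an absent entry.

A slot is *poor* for a set $Y$ of vertices of type $i$ if fewer than $\rho|Y|$ of them fill it. Call $G$ *$(t,\rho)$-rich* if no such set $Y$ with $|Y|\ge t$ has $t$ pairwise vertex-disjoint poor slots.

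**Lemma 3.** *Under the hypothesis of Theorem 3, let $g=\lfloor t/4\rfloor\ge48p^{-2}\ln(n+1)$. With probability at least $1-e^{-p^2g^2/16}$, the graph is $(t+2k,\,p^2/8)$-rich, whatever the adversary does.*

*Proof.* Delete the $k$ excepted patients, and suppose that the rest of the random graph is not $(t,p^2/4)$-rich. Take a witnessing set $Y$ and keep $g$ of its disjoint poor slots. Removing their vertices from $Y$ leaves at least half of $Y$. By averaging, some $g$ of the remaining vertices form fewer than $p^2g^2/2$ filling pairs with these slots.

For a fixed choice of slots and vertices, the $g^2$ filling events depend on disjoint sets of edges, and each has probability at least $p^2$. Chernoff's bound and a union bound give a failure probability of at most
$$(n+1)^{3g}e^{-p^2g^2/8}\le e^{-p^2g^2/16}.$$

Now restore the $k$ vertices. They meet at most $k$ of any family of disjoint slots. A set $Y$ of at least $t+2k$ vertices has at least $\max(t,|Y|/2)$ members apart from them. This gives the stated parameters. The adversary's operations preserve richness. ∎

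*Proof of Theorem 3.* Put $\rho=p^2/8$ and $B=\lceil400q^2/\rho^2\rceil$. We show that parameter $t$ succeeds on $(t,\rho)$-rich graphs and takes time $2^{O(qB^qt)}n^{O(\theta)}$. The theorem then follows from Lemma 3 and (1).

We use two consequences of richness, for any set $Y$ of at least $t$ vertices of one type.

- Let $Z(Y)$ be the vertex set of a greedily chosen maximal family of disjoint poor slots. Then $|Z(Y)|\le2t$, and no slot that avoids $Z(Y)$ is poor for $Y$.
- Among the slots formed by the neighbors of distinct places in a plan, fewer than $3t$ are poor for $Y$. This is because each such slot meets at most two others.

Take every $Z_i^\pm$ to be $Z=\bigcup_jZ(W_j)$, where $j$ ranges over the large classes. We prescribe $|Z|\le2qt$, so $s\le21qm$. Compute a best draft, and let $F_i$ be its set of free vertices of class $i$. Every vertex of $W_i\setminus F_i$ is listed, so $|W_i\setminus F_i|\le s$.

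Empty the free places. We will put $F_i$ back into the places of class $i$ so that every link with a free end is a full edge. This realizes the draft.

The occupied neighbors of an empty place lie outside $Z$. Hence at least $\rho Bm-s$ vertices of the appropriate $F_i$ fit that place. We can *fill it greedily* whenever fewer vertices than that are unavailable.

Let $r=\lceil10qt/\rho\rceil$. The choice of $B$ gives
$$Bm>9(s+2qr)\qquad\text{and}\qquad \rho Bm-s>6s+5qr+17qt. \tag{4}$$

Select $2r$ places of each large class, at undirected distance at least $5$ in the draft from each other and from all pinned vertices. Each selected or pinned place excludes at most nine places, so the first inequality in (4) makes this possible. Extend the selection to a maximal set of pairwise nonadjacent free places, and call its members *gaps*.

The connected components of the other free places are *blocks*. Each place in a block is adjacent to a gap. A block is therefore one place, or two places joined by a single link.

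Reserve a set $R_i\subseteq F_i$ of $r$ vertices for each large class, and let $Z'=\bigcup_iZ(R_i)$. Greedy filling will avoid $Z'$, the reserves, and the vertices already placed. We proceed in five stages.

1. Greedily fill the gaps adjacent to pinned vertices. Then fill the blocks adjacent to those gaps or to pinned vertices. All these places are within distance $3$ of a pinned vertex, so there are at most $6s$ of them.

2. In each large class, call $r$ of the selected gaps *absorbers*. Greedily fill their adjacent blocks, leaving the absorbers empty. Call a vertex of $F_i$ *awkward* if it fills fewer than $3t$ of the absorbers of class $i$. Each class has fewer than $t$ awkward vertices. Otherwise, at least $r-3t$ absorbers would not be poor for the set of awkward vertices, and one of those vertices would fill at least $\rho(r-3t)\ge3t$ absorbers.

3. At most $3qt$ unplaced free vertices are awkward or lie in $Z'$. Put each into its own selected gap of the right class that is not an absorber. The neighbors of these gaps are still empty. Then greedily fill the adjacent blocks. Through the end of this stage, the number of unavailable vertices is at most
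$$qr+2qt+(6s+4qr+15qt),$$
so (4) justifies all the greedy steps.

4. Every block is now completely filled, or is empty with empty neighbors. Fill the empty blocks using vertices outside the reserves. At least $2r-3qt$ gaps of each large class remain empty, so at least $r-3qt\ge t$ such vertices of each large class are always available. For a block with two places, richness supplies a full edge: use the slots formed by single available vertices of the first class.

5. Only gaps remain, and their neighbors lie outside $Z'$. Each empty gap of class $i$ is therefore filled by at least $\rho r-3qt\ge3t$ unplaced vertices of $R_i$. Each unplaced vertex fills at least $3t$ absorbers. By richness, any $3t$ empty gaps and $3t$ unplaced vertices of class $i$ include a filling pair. Fact 1 matches the unplaced vertices of each class to its empty gaps.

All five stages take polynomial time, so Lemma 1 gives the claimed bound. ∎

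## 6. Conclusion & implications

With a constant number of types and random tissue compatibility, the exponential cost of exact chain pricing is governed by the sensitization index, for the weights covered by Theorem 1. The chain cap does not enter the exponent.

Our time bounds hold for all vertex values simultaneously, so the algorithms can be called adaptively. Pricing is the separation problem for the dual of the cycle-and-chain relaxation, and cycles can be priced in polynomial time [2, 3]. By the equivalence of separation and optimization [21], that relaxation can be solved within the expected time of Theorem 1 or Theorem 3, under the respective hypotheses.

The same reasoning applies to fair lotteries over plans [22]. The dual of maximizing the smallest transplant probability in a given set of patients is separated by clearing with vertex values. For fixed $\theta$ and $p$ and for $k=O(\log n)$, Theorem 3 thus gives an optimal such lottery in expected polynomial time. The bounds also hold, in terms of the original $n$, for any subpool left behind by earlier match runs.

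The constants and logarithmic factors are large, and we do not propose these algorithms as practical solvers. They give no improvement when a constant fraction of patients have only $O(1)$ compatible donors, since then $h=\Theta(n)$. It remains open whether the bound in Theorem 1 can be lowered to $n^{O(h)}$.
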